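# The Memory of Sunspot Equilibria in Positive Recursive Absorbing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory of a strategy profile in a dynamic game with public signals is the number of its distinct continuations. Munk and Solan (2020) proved that positive recursive spotted games and L-shaped games admit uniform sunspot $\varepsilon$-equilibria. We show that in the first class the memory can be bounded independently of $\varepsilon$, and that in the second it cannot. We construct a five-player L-shaped game whose minimal equilibrium memory is of order $\log^2(1/\varepsilon)$. When its payoffs are tuned to $\varepsilon$, memory of order $1/\varepsilon$ is necessary. This is nearly the worst case: for fixed action sets, memory $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ suffices in every positive recursive absorbing game.

## 1 Introduction

How simple an approximate equilibrium of a stochastic game can be is an old question. Blackwell and Ferguson (1968) showed that good strategies in the Big Match must react to past actions. Hansen, Ibsen-Jensen, and Neyman (2025) showed that no finite public memory suffices in that game.

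Recursive games, in which nothing is paid before absorption, behave better. Flesch, Thuijsman, and Vrieze (1996) proved that two-player recursive absorbing games have stationary $\varepsilon$-equilibria. This fails for three players (Flesch, Thuijsman, and Vrieze, 1997), and the period of a periodic $\varepsilon$-equilibrium may have to grow as $\varepsilon$ vanishes (Solan, 2001). These two examples are quitting games without public signals.

In a sunspot equilibrium the players may condition on a public random signal that is drawn at each stage. Solan and Solan (2020, 2021) obtained sunspot $\varepsilon$-equilibria in quitting games and in positive recursive general quitting games. Munk and Solan (2020) added two classes of positive recursive absorbing games, spotted games and L-shaped games. Existence has since been established without signals: by Solan and Vieille (2025) for positive recursive games with a non-rectangular absorption structure, and by Cardozo (2026) for all finite absorbing games.

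The two constructions of Munk and Solan differ in one respect. For L-shaped games the players test the frequency of each other's actions, while for spotted games they do not. The later existence proofs also use tests. One may hope that the public signal makes such bookkeeping unnecessary, so that a few phases and a trigger are enough.

We show that this hope fails. We construct a family of five-player L-shaped games in which, for small $\varepsilon$, every sunspot $\varepsilon$-equilibrium must react to past actions. In each game of the family the minimal memory is of order $\log^2(1/\varepsilon)$, and the worst case over the family is at least of order $1/\varepsilon$. We also prove an upper bound for all positive recursive absorbing games. For fixed action sets it matches this worst case up to a factor of order $\log^2(1/\varepsilon)$, and for spotted games it is a constant. We know of no earlier unbounded lower bound on memory for recursive absorbing games with public signals.

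Section 2 contains the model and the statements. The example is analyzed in Section 3, and the upper bound is proved in Section 4. Section 5 discusses what remains open.

## 2 Model and Main Results

### 2.1 Absorbing Games

**Definition 2.1.** An *absorbing game* $\Gamma=(I,(A_i)_{i\in I},P,u)$ consists of a finite set of players $I$, finite action sets $A_i$ with product $A$, an absorption probability $P:A\to[0,1]$, and a payoff function $u:A\to[0,1]^I$. It is *positive recursive* if $u(a)=0$ whenever $P(a)=0$.

At each stage the players simultaneously choose actions, observe the resulting profile $a$, and receive $u(a)$. With probability $P(a)$ the game is absorbed, and $u(a)$ is paid at all later stages. A profile $a$ is *absorbing* if $P(a)>0$. We extend $P$ multilinearly to mixed profiles.

**Definition 2.2** (Munk and Solan, 2020). An absorbing game is *spotted* if no two non-absorbing profiles differ in the action of exactly one player. It is *L-shaped* if the actions can be divided into continue actions and quitting actions so that:

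- some player has a quitting action, and every profile that contains a quitting action is absorbing;
- Players 1 and 2 have two continue actions each, and every other player has one;
- exactly one of the four profiles of continue actions is absorbing.

### 2.2 Sunspot Equilibrium

Each stage opens with a public signal $\zeta$, uniform on $[0,1]$ and independent of the past. A *history* $h$ lists the signals and action profiles of finitely many completed stages without absorption. A *position* $(h,\zeta)$ is a history followed by the current signal. A *strategy* of player $i$ is a measurable map from positions to $\Delta(A_i)$.

**Definition 2.3.** A strategy profile is a *uniform sunspot $\varepsilon$-equilibrium* if it is an $\varepsilon$-equilibrium for the $T$-stage average payoff for all large $T$, and for the $\lambda$-discounted payoff for all small $\lambda$. It is an *undiscounted $\varepsilon$-equilibrium* if it is an $\varepsilon$-equilibrium for the payoff that equals $u(a)$ when the game is absorbed at $a$, and $0$ when it is never absorbed.

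**Observation 2.4.** *In a positive recursive absorbing game, a uniform sunspot $\varepsilon$-equilibrium is an undiscounted $\varepsilon$-equilibrium. An undiscounted $\varepsilon$-equilibrium is a uniform sunspot $\varepsilon'$-equilibrium for every $\varepsilon'>\varepsilon$.*

Indeed, let $p_0$ be the smallest positive value of $P$. Up to absorption, absorbing profiles are played at most $1/p_0$ times in expectation. Hence under every strategy profile the $T$-stage and $\lambda$-discounted payoffs converge to the undiscounted payoff, and exceed it by at most $1/(Tp_0)$ and $\lambda/p_0$, respectively.

### 2.3 Memory

We measure memory by counting continuations, as Kalai and Stanford (1988) do for repeated games.

**Definition 2.5.** The *memory* of a strategy profile $\sigma$ is the number of distinct continuation profiles $\sigma|_h$, as $h$ ranges over all histories. The minimal memory of a uniform sunspot $\varepsilon$-equilibrium of $\Gamma$ is denoted by $M(\Gamma,\varepsilon)$.

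Suppose that $\sigma$ is generated by an automaton with $M$ states. That is, the mixed actions depend on the state and the current signal, and the next state depends on the state, the signal, and the realized actions. Then $\sigma$ has memory at most $M$. States that serve for tests and punishments are counted. Deviations are not restricted in any way.

**Definition 2.6.** A strategy profile is *blind* if it does not depend on past actions.

A blind profile may depend on the stage and on all past signals, so its memory may be infinite.

### 2.4 Main Results

**Theorem 2.7.** *There are constants $c,C>0$ and five-player positive recursive L-shaped games $\Gamma_\eta$, $0<\eta\le 1/100$, all with the same action sets and absorption probabilities, such that the following hold whenever $0<\varepsilon\le c\eta$.*

*(a) No uniform sunspot $\varepsilon$-equilibrium of $\Gamma_\eta$ is blind.*

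*(b)* $\displaystyle \frac c\eta\log^2\frac\eta\varepsilon\;\le\; M(\Gamma_\eta,\varepsilon)\;\le\;\frac C\eta\log^2\frac1\varepsilon .$

For fixed $\eta$, both bounds in (b) are of order $\log^2(1/\varepsilon)$.

**Theorem 2.8.** *Let $\Gamma$ be a positive recursive absorbing game and let $0<\varepsilon\le1/2$. Then $M(\Gamma,\varepsilon)\le C'\varepsilon^{-1}\log^2(1/\varepsilon)$, where $C'$ depends only on $|I|$ and $|A|$. If $\Gamma$ is also spotted, then $M(\Gamma,\varepsilon)\le C'$.*

Taking $\eta$ to be a large constant multiple of $\varepsilon$ gives the following.

**Corollary 2.9.** *For small $\varepsilon$, the maximum of $M(\Gamma,\varepsilon)$ over positive recursive L-shaped games with the action sets of Theorem 2.7 is $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1}\log^2(1/\varepsilon))$.*

## 3 The L-Shaped Game

This section proves Theorem 2.7. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line. We write $[z]^+=\max\{z,0\}$ and $[z]^-=\max\{-z,0\}$.

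### 3.1 The Game

Player 1 is the *house*. She has two continue actions, $s\in\{-1,+1\}$, and no quitting action. The other players are *bettors*, divided into the teams $T_-=\{2,3\}$ and $T_+=\{4,5\}$. The teammate of bettor $i$ is denoted by $i'$.

Each bettor has a continue action, *wait*, and three quitting actions: *leave*, *bet*, and *raise*. Player 2 has a second continue action, *hedge*. The game is absorbed with probability 1 if some bettor quits, or if Player 2 hedges while $s=+1$. The remaining three profiles are non-absorbing, so the game is L-shaped.

A bettor *pays a fee* if he leaves, or if he hedges while $s=+1$. His *stake* $k_i$ is 1 if he bets, 2 if he raises, and 0 otherwise. For $\tau=\pm$ put $b_\tau=\tau s-\eta$, and define

$$v_i=k_ib_\tau-8\eta\,\mathbf 1_{\{i\text{ pays a fee}\}}-\mathbf 1_{\{i'\text{ raises}\}}\big(3-\mathbf 1_{\{i\text{ raises}\}}\big)b_\tau\qquad(i\in T_\tau),$$

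$$v_1=8\eta\cdot\#\{\text{fees paid}\}-\sum_\tau\mathbf 1_{\{\text{some member of }T_\tau\text{ bets or raises}\}}\,b_\tau .$$

These numbers lie in $(-4,4)$ and vanish at non-absorbing profiles. The payoff in $\Gamma_\eta$ is $u=(v+4)/8$ at absorbing profiles and $0$ elsewhere. We compute in the units of $v$, in which perpetual non-absorption is worth $-4$ to every player.

Informally, the argument runs as follows. A favorable bet would set off a race between teammates, so the house must mix almost evenly. Someone must nevertheless end the game. If one team bets much more often than the other, the house prefers one of her actions, and her continuation value must fluctuate to compensate. If the teams bet at similar rates, her continuation value must drift upward. This value is confined to an interval of length $O(\eta)$, and it never drifts downward. With few states it therefore reaches the end of the interval too often.

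### 3.2 Regret

Fix an arbitrary strategy profile $\sigma$. A *node* is a history or a position. At each node, let $\gamma_i$ be player $i$'s undiscounted continuation payoff, let $B_i$ be his best-response value, and let $\nu$ be the probability of never absorbing. The *regret* is
$$R=\sum_i(B_i-\gamma_i).$$
At a history $h$, each of these quantities is the average of its values at the positions $(h,\zeta)$. Since non-absorption is the worst outcome, $B_i$ is an increasing limit of finite-horizon values. It is therefore measurable and satisfies the Bellman equation.

At a position we use the following notation.

- $g_i$ is the expectation of $v_i$ under the current mixed actions.
- For a function $F$ on histories, $KF$ is the expectation of $F$ at the next history, with $F$ replaced by $0$ upon absorption.
- $B_i[a_i]$ is the value of playing $a_i$ now and responding optimally afterwards. Thus $B_i=\max_{a_i}B_i[a_i]$.
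- $e_i\ge0$ is the expectation of $B_i-B_i[a_i]$ under $i$'s current mixed action, and $e=\sum_ie_i$.

Then
$$B_i=e_i+g_i+KB_i,\qquad \gamma_i=g_i+K\gamma_i,\qquad R=e+KR. \tag{1}$$
For a function $G$ on positions, let $S(G)$ be the expected sum of $G$ along the play, from the current node until absorption. We have $S(e)\le R$ and $\gamma_i=S(g_i)-4\nu$.

Let $x_i$ and $y_i$ be the current probabilities that $i$ bets and that he raises. Let $Z_\tau$ be the probability that some member of $T_\tau$ bets or raises. Let $\rho_\tau$ be the expectation of $b_\tau$, and write $\rho_i=\rho_\tau$ for $i\in T_\tau$. Note that
$$\rho_-+\rho_+=-2\eta .$$
For a bettor $i$,
$$B_i[\text{leave}]=-8\eta-3y_{i'}\rho_i,\quad B_i[\text{bet}]=\rho_i-3y_{i'}\rho_i,\quad B_i[\text{raise}]=2(1-y_{i'})\rho_i. \tag{2}$$

**Lemma 3.1.** *At every position the following hold for $i\in T_\tau$.*

1. *$B_i\ge-8\eta$.*
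2. *$x_i[\rho_i]^++y_i[\rho_i]^-\le e_i$.*
3. *$B_i[\mathrm{wait}]-B_i[\mathrm{bet}]\ge-\rho_\tau-8\eta(1-Z_{-\tau})$.*
4. *If $\rho_\tau\le0$ and $B_j\ge B_j[\mathrm{bet}]+d$ for both $j\in T_\tau$, then $Z_\tau d\le e$.*

*Moreover, $\nu\le R/3$ at every node.*

**Proof.** For item 1, let $i$ raise if $\rho_i\ge0$ and leave otherwise. Items 2 and 4 follow from the definition of $e_i$ and the identity $B_i[\text{raise}]-B_i[\text{bet}]=(1+y_{i'})\rho_i$.

Waiting yields $-3y_{i'}\rho_i$ plus a continuation term. The game continues with probability at most $1-Z_{-\tau}$, so item 3 follows from item 1.

Finally, by (1), $R$ is at least the expectation of $B_2-\gamma_2$ after $t$ more stages, restricted to the event that absorption has not yet occurred. As $t\to\infty$, the contribution of $\gamma_2$ tends to $-4\nu$. By item 1, $R\ge(4-8\eta)\nu\ge3\nu$. ∎

### 3.3 Bounds on the Values

The next lemma says that favorable bets occur only at the price of regret.

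**Lemma 3.2.** *Let $F=\sum_{i\ge2}[B_i]^+$ and $\Pi=S\big(\sum_{i\ge2}(x_i+y_i)[\rho_i]^+\big)$. Then $F+\Pi\le CR$ at every node.*

**Proof.** Put $U=\sum_{i\ge2}y_i(1-y_{i'})[\rho_i]^+$.

**Step 1: $F+S(U)\le CR$.** Suppose that $\rho_\tau\ge0$. By (2), both members of $T_\tau$ have $B_i\ge0$. Also,
$$\sum_{i\in T_\tau}g_i\le\sum_{i\in T_\tau}\big(x_i+2y_i-y_{i'}(3-y_i)\big)\rho_\tau\le\sum_{i\in T_\tau}\big(e_i-y_i(1-y_{i'})\rho_\tau\big).$$
If instead $\rho_\tau<0$, then $g_i\le3y_{i'}[\rho_\tau]^-\le3e_{i'}$ for $i\in T_\tau$. By (1), at every position
$$F+U\le4e+KF .$$
At a history, $F$ is at most its average over the signal. Iterating, and using $F\le16$, we obtain $F+S(U)\le4R+16\nu\le CR$.

**Step 2: If $\rho_\tau>0$ and $Z_\tau\ge0.95$, then $\rho_\tau\le4e$.** By Lemma 3.1(3), each member of $T_{-\tau}$ prefers waiting to betting by at least $\rho_\tau$. Hence $Z_{-\tau}\rho_\tau\le e$, which settles the case $Z_{-\tau}\ge1/4$.

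Suppose that $Z_{-\tau}<1/4$. The house's action changes her expected fees by at most $8\eta$, and her continuation term by at most $8\cdot0.05$. Therefore
$$B_1[-\tau]-B_1[\tau]\ge2(0.95-0.25)-0.08-0.4>0.9 .$$
Since $\rho_\tau>0$, she plays $s=\tau$ with probability above $1/2$. Thus $e\ge0.45\ge\rho_\tau/4$.

**Step 3: Conclusion.** Distinguishing between $y_{i'}<0.95$ and $y_{i'}\ge0.95$, we get
$$y_i[\rho_i]^+\le20\,y_i(1-y_{i'})[\rho_i]^++4e .$$
Together with Lemma 3.1(2), this gives $\Pi\le20S(U)+17S(e)\le CR$. ∎

From now on write $Y=B_1$ and $\mu_\tau=\max_{i\in T_\tau}[B_i]^-$.

**Lemma 3.3.** *At every node, $\mu_-+\mu_+-CR\le Y\le32\eta+CR$. At every position, $\rho_\tau\le CR$ for both $\tau$.*

**Proof.** At a position, let $m_\tau$ be $Z_\tau[\rho_\tau]^-$ plus the expected amount of fees paid by $T_\tau$. Put $L_\tau=S(m_\tau)\ge0$. Since $g_1=m_-+m_+-\sum_\tau Z_\tau[\rho_\tau]^+$, Lemmas 3.1 and 3.2 give
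$$Y=L_-+L_++O(R).$$

For $i\in T_\tau$, Lemma 3.1(2) gives $g_i\ge-m_\tau-e-3y_{i'}[\rho_\tau]^+$. Hence $B_i\ge\gamma_i\ge-L_\tau-CR$, that is, $\mu_\tau\le L_\tau+CR$. This proves the lower bound on $Y$.

Comparing betting with leaving in Lemma 3.1(4) gives $Z_\tau[\rho_\tau]^-\le8\eta Z_\tau+e$. No bettor both stakes and pays a fee. Hence $m_\tau\le16\eta p+e$, where $p$ is the current probability of absorption. Since $S(p)\le1$, we get $L_\tau\le16\eta+R$, and the upper bound follows.

Finally, if $\rho_\tau>0$, then (2) gives $2\rho_\tau\le B_i+2y_{i'}\rho_\tau\le F+2\Pi$. ∎

Let $J=[-\eta,33\eta]$. Call a node *regular* if $R\le c_1\eta$. By Lemmas 3.2 and 3.3, we can fix the absolute constant $c_1\in(0,1/2]$ so that $Y\in J$ and $B_2\le\eta/10$ at regular nodes, and $\rho_\pm\le\eta/10$ at regular positions. At a regular position we then have $\rho_\pm\ge-2.1\eta$, and each action of the house has probability in $[0.49,0.51]$.

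Put $R^*=0$ at regular nodes and $R^*=R$ elsewhere. At every node,
$$|Y|\le33\eta+CR^*,\qquad B_2\le\eta/10+CR^*. \tag{3}$$

### 3.4 The House's Value in One Stage

Fix a regular position. Let $q=1-(1-Z_-)(1-Z_+)$ be the probability that someone bets or raises. Let $\pi$ be the probability that all four bettors wait. Let $h_s$ be the next history when all bettors wait and the house plays $s$. Write $Y_s=Y(h_s)$, and let $\overline Y$ be the mean of $Y_s$ under the house's mixed action. Errors are measured by
$$\mathcal E=e+KR^*.$$
The position is *balanced* if $|Z_+-Z_-|\le q/40$.

**Lemma 3.4.** *At a regular position:*

*(a) $0\le1-\pi-q\le C\mathcal E/\eta$.*

*(b) $\pi|Y_+-Y_-|\ge2|Z_+-Z_-|-C\mathcal E$.*

*(c) $\pi(\overline Y-Y)\ge-C(qR+\mathcal E)$.*

*(d) If the position is balanced, then $\pi(\overline Y-Y)\ge\eta q/180-C(qR+\mathcal E)$.*

**Proof.**

**Step 1: Leaving and hedging are rare.** Betting is better than leaving by $\rho_i+8\eta\ge5\eta$. So each bettor leaves with probability at most $e/(5\eta)$.

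Let $o$ be the probability that Player 2 hedges. Let $h^o$ be the history that follows a non-absorbed hedge, and let $\pi^o$ be its probability given that he hedges. By (3),
$$B_2[\text{bet}]-B_2[\text{hedge}]\ge-2.1\eta+0.49\cdot8\eta-\eta/10-C\pi^oR^*(h^o)\ge\eta-C\pi^oR^*(h^o).$$
Multiply by $o$ and use $o\pi^oR^*(h^o)\le KR^*$. This yields $\eta o\le C\mathcal E$, which proves (a).

**Step 2: The house's incentives.** By Step 1 and (3), the fees and the history $h^o$ contribute $O(\mathcal E)$ to the value of either action of the house. Hence
$$B_1[s]=\sum_\tau Z_\tau(\eta-\tau s)+\pi Y_s+O(\mathcal E).$$
Both actions have probability at least $0.49$, so $B_1[+1]-B_1[-1]=O(e)$. This proves (b).

Averaging over $s$ gives $Y=-\sum_\tau Z_\tau\rho_\tau+\pi\overline Y+O(\mathcal E)$. By (a) and $|Y|\le33\eta$,
$$\pi(\overline Y-Y)=qY+\sum_\tau Z_\tau\rho_\tau+O(\mathcal E). \tag{4}$$

**Step 3: The bettors' incentives.** If $\rho_\tau<0$ and $i\in T_\tau$, then $B_i[\text{bet}]\le\rho_\tau+3e$ and $B_i\ge-\mu_\tau$. By Lemma 3.1(4),
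$$Z_\tau[\rho_\tau]^-\le Z_\tau\mu_\tau+4e, \tag{5}$$
and this is trivial if $\rho_\tau\ge0$. Substituting (5) and Lemma 3.3 in (4), we get
$$\pi(\overline Y-Y)\ge\sum_\tau(q-Z_\tau)\mu_\tau-C(qR+\mathcal E). \tag{6}$$
Since $q-Z_\tau=Z_{-\tau}(1-Z_\tau)\ge0$, (c) follows.

**Step 4: Balanced positions.** Here $Z_\pm\ge q/3$, because $Z_-+Z_+\ge q$.

We claim that $Z_\pm\le39/40$. Otherwise both exceed $0.95$. Take $\tau$ with $\rho_\tau\le-\eta$. Items 3 and 4 of Lemma 3.1 then give $e\ge0.95\cdot0.6\eta>c_1\eta$, contradicting regularity.

It follows that $q-Z_\tau\ge q/120\ge Z_\tau/120$. By (5),
$$\sum_\tau Z_\tau\mu_\tau\ge\frac q3\big([\rho_-]^-+[\rho_+]^-\big)-8e\ge\frac{2\eta q}3-8e .$$
Now (6) yields (d). ∎

### 3.5 A Convex Function

We need a function that is strongly convex between any two points of a given finite set, yet does not grow too fast. Set $\kappa=1000$.

**Lemma 3.5.** *Let $\mathcal Y\subset J$ contain at most $M$ points, where $M\ge0$. There is a convex nondecreasing function $f:\mathbb R\to[1,\infty)$ with $f(-\eta)=1$ and with Lipschitz constant $\Lambda$ such that:*

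*(i) $f'\ge\kappa f/\eta$ on $J$, where $f'$ is the right derivative.*

*(ii) For $z<z'$ in $\mathcal Y$ and $\alpha\in[0.49,0.51]$,*
$$\alpha f(z)+(1-\alpha)f(z')\ge\Big(1+\frac{\kappa(z'-z)}{20}\Big)f\big(\alpha z+(1-\alpha)z'\big).$$

*(iii) $\Lambda\le\eta^{-1}\exp\big(C(1+\sqrt{M\eta})\big)$.*

**Proof.** On each interval between consecutive points of $\mathcal Y$, let $\psi$ be the reciprocal of the length of that interval. Elsewhere let $\psi=0$. Then $\int\psi\le M$. On $J$, let $f$ solve
$$f''=(\kappa\psi+\kappa^2/\eta^2)f,\qquad f(-\eta)=1,\quad f'(-\eta)=\kappa/\eta .$$
Extend $f$ by the constant $1$ to the left of $J$, and affinely with slope $\Lambda=f'(33\eta)$ to the right.

On $J$ the function $\varphi=f'/f$ satisfies $\varphi'+\varphi^2=\kappa\psi+\kappa^2/\eta^2$. It cannot fall below its initial value $\kappa/\eta$, which is (i). Consequently $\varphi'\le\kappa\psi$, so $\varphi\le\kappa(1+M\eta)/\eta$. Integrating the equation gives $\int_J\varphi^2\le\kappa M+34\kappa^2/\eta$. By the Cauchy–Schwarz inequality,
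$$\log f(33\eta)=\int_J\varphi\le\sqrt{34\kappa M\eta}+34\kappa .$$
This proves (iii).

For (ii), put $\ell=z'-z$ and $\bar z=\alpha z+(1-\alpha)z'$. Almost everywhere on $[\bar z,z']$ we have $\psi\ge1/\ell$, and so $f''\ge\kappa f(\bar z)/\ell$. Comparing $f$ with its tangent at $\bar z$,
$$\alpha f(z)+(1-\alpha)f(z')-f(\bar z)\ge(1-\alpha)\,\frac{\kappa f(\bar z)}{\ell}\,\frac{(\alpha\ell)^2}2\ge\frac{\kappa\ell}{20}f(\bar z).\qquad∎$$

### 3.6 The Lower Bound

**Lemma 3.6.** *Suppose that $\sigma$ has memory at most $M$, or that $\sigma$ is blind and $M=0$. Then at the empty history*
$$R\ge\eta\exp\big(-C(1+\sqrt{M\eta})\big).$$

**Proof.** In the first case let $\mathcal Y$ be the set of values of $Y$ at regular histories. It has at most $M$ points, because $Y(h)$ depends only on $\sigma|_h$. In the second case let $\mathcal Y=\emptyset$, and note that $Y_+=Y_-$ at every position. Take $f$ and $\Lambda$ from Lemma 3.5. By (i), $1\le f\le\eta\Lambda$ on $J$.

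**Step 1: At every regular position,**
$$Kf(Y)\ge(\pi+2q)f(Y)-C\Lambda(qR+\mathcal E). \tag{7}$$

Since $f$ is positive and convex,
$$Kf(Y)\ge\pi f(\overline Y)\ge\pi f(Y)+f'(Y)\,\pi(\overline Y-Y).$$
If the position is balanced, (7) follows from (i) and Lemma 3.4(d).

Suppose that it is not balanced, and put $\ell=|Y_+-Y_-|$. Parts (b) and (c) of Lemma 3.4 give
$$\pi\ell\ge q/20-C\mathcal E,\qquad \pi f(\overline Y)\ge\pi f(Y)-C\Lambda(qR+\mathcal E). \tag{8}$$

If $h_+$ or $h_-$ is not regular, then $\ell\le C\max_sR^*(h_s)$ by (3), and so $\pi\ell\le C\mathcal E$. The same holds trivially if $\ell=0$. In both cases $q\le C\mathcal E$, and (7) follows from (8).

Otherwise $Y_+$ and $Y_-$ are distinct points of $\mathcal Y$. Then (ii) gives $Kf(Y)\ge(1+\kappa\ell/20)\,\pi f(\overline Y)$. Since $\ell\le34\eta$ and $\kappa/400\ge2$, (7) again follows from (8).

**Step 2: A potential.** By (7) and Lemma 3.4(a), there is an absolute constant $C_2$ such that at regular positions
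$$f(Y)+q\le Kf(Y)+C_2\Lambda(qR+\mathcal E). \tag{9}$$

Put $r=\min\{c_1\eta,\,1/(C_2\Lambda)\}$. At a node with $R>r$, Lemma 3.3 gives
$$f(Y)\le C\Lambda(\eta+R)\le C\eta\Lambda^2R .$$
We can therefore choose $N\le C\eta\Lambda^2$ such that $N\ge2C_2\Lambda$, and $f(Y)\le NR/2$ whenever $R>r$. Define
$$\Phi=f(Y)-NR .$$

We claim that $\Phi\le K[\Phi]^+$ at every position. If $R>r$, then $\Phi\le0$. If $R\le r$, the position is regular and $C_2\Lambda qR\le q$. Then (9) and $R=e+KR$ give
$$\Phi\le K\big(\Phi+NR^*/2\big)\le K[\Phi]^+ .$$
The last inequality holds because $\Phi+NR^*/2\le0$ wherever $R^*>0$.

**Step 3: The potential is nonpositive.** By convexity, the value of $\Phi$ at a history is at most its average over the signal. Let $\Phi^*<\infty$ be the supremum of $[\Phi]^+$ over histories. Iterating the claim gives $[\Phi(h)]^+\le\nu(h)\Phi^*$ for every history $h$.

If $\Phi(h)>0$, then $R(h)\le r$, so $\nu(h)\le1/2$ by Lemma 3.1. Hence $\Phi^*\le\Phi^*/2$, that is, $\Phi^*=0$. At the empty history we conclude that $NR\ge f(Y)\ge1$. The lemma follows from (iii). ∎

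By Observation 2.4, a uniform sunspot $\varepsilon$-equilibrium of $\Gamma_\eta$ has $R\le40\varepsilon$ at the empty history. Lemma 3.6 then gives
$$\log(\eta/\varepsilon)\le C(1+\sqrt{M\eta}).$$
For $\varepsilon\le e^{-2C}\eta$ this forces $\sqrt{M\eta}\ge\log(\eta/\varepsilon)/(2C)>0$. This proves part (a) of Theorem 2.7 and the lower bound in part (b).

### 3.7 An Equilibrium with Small Memory

It remains to prove the upper bound in Theorem 2.7(b). Put
$$H=\lceil3\eta^{-1}\log^2(4/\varepsilon)\rceil,\qquad\beta=\frac{\eta}{2H+\eta},\qquad\xi_k=\frac{k\eta}H .$$
The players keep a level $k\in\{-H,\dots,H\}$, which starts at $0$. At level $k$ the house plays $s$ with mean $\xi_k$.

- If $|k|<H$, Player 3 bets with probability $\beta$ and otherwise waits, and the other bettors wait. If the game continues, the next signal moves the level to $k-s$ with probability $(1-s\xi_k)/2$. Otherwise the level is unchanged.
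- If $|k|=H$, all bettors wait and the level stays fixed.

The memory is at most $4H+3$. Define
$$V_1(k)=\xi_k+\eta,\qquad V_3(k)=-\xi_k-\eta,\qquad V_2=V_4=V_5=0 .$$

Let $|k|<H$. Given $s$ and no absorption, the expected change in $\xi_k$ is $-\frac{\beta}{1-\beta}(s-\xi_k)$. So with continuation $V_1$, either action of the house yields
$$\beta(s+\eta)+(1-\beta)V_1(k)-\beta(s-\xi_k)=V_1(k).$$
At every level, $\rho_\pm\in[-2\eta,0]$. Player 3 obtains $V_3(k)=\rho_-$ by waiting or betting, and no more by raising or leaving. No action gives another bettor more than $0$.

Thus $V_i$, replaced by $v_i$ upon absorption, is a supermartingale under every deviation of player $i$. Since $V_i\ge-4$, no deviation yields more than $V_i(0)$. Without deviations the process is a martingale. So, in the units of $u$, the gain from deviating is at most the probability of reaching $\pm H$ before absorption.

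Without deviations, the level moves up and down with equal probabilities, each at most $1/4$. Since $\cosh\sqrt\beta-1\le\beta$, the process $\cosh(k\sqrt\beta)$, replaced by $0$ upon absorption, is a supermartingale. The probability of reaching $\pm H$ is therefore at most
$$2e^{-H\sqrt\beta}\le2e^{-\sqrt{H\eta/3}}\le\varepsilon/2 .$$
Observation 2.4 completes the proof of Theorem 2.7. ∎

## 4 Spotted Games and the General Upper Bound

This section proves Theorem 2.8. The building blocks below, and the connectedness argument in Lemma 4.3, adapt those of Solan and Vieille (2025). Attaching a separate payoff vector to each non-absorbing component extends the treatment of spotted games by Munk and Solan (2020). Statistical tests in multiplayer absorbing games go back to Solan (1999), and Cardozo (2026) uses running sums of one-stage gains. Randomly updated counters are used by Hansen, Ibsen-Jensen, and Neyman (2025). To bound the memory, we use a bounded number of building blocks and one counter shared by all players.

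Put
$$n=|I|,\qquad\delta=\varepsilon/4,\qquad H=\lceil4n\delta^{-1}\log^2(2/\delta)\rceil,\qquad d=\delta/H .$$

### 4.1 Slow Moves and Fast Moves

Join two non-absorbing profiles if they differ in the action of one player. Let $N^1,\dots,N^L$ be the components of this graph. Let $X^\ell$ be the set of mixed profiles supported in $N^\ell$. Each $X^\ell$ is compact and connected, and every mixed profile $x$ with $P(x)=0$ belongs to one of them. In a spotted game each $X^\ell$ is a singleton.

For a mixed profile $y$ and $w\in\mathbb R^I$, put
$$G_j(y;w)=\sum_ay(a)P(a)\big(u_j(a)-w_j\big).$$
A mixed profile $x$ with $P(x)=0$ is a *threat at $w$* if $G_j(a_j,x_{-j};w)\le0$ for all $j$ and $a_j$. We write $w+\delta$ for the vector obtained by adding $\delta$ to every coordinate.

**Definition 4.1.** A *slow move at* $w\in[0,1]^I$ consists of a threat $x$ at $w+\delta$, a mixed profile $y$ with $0<P(y)\le\delta/2$, and *charges* $\chi_j:A_j\to[-d/n,d/n]$ such that, for all $j$ and $a_j$,
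$$\chi_j(a_j)\ge G_j(a_j,y_{-j};w+\delta)-G_j(y;w), \tag{10}$$
$$\sum_{a_j}y_j(a_j)\chi_j(a_j)=0,\qquad\sum_{a_j}y_j(a_j)|\chi_j(a_j)|\le2P(y). \tag{11}$$
Its *value* is $w+G(y;w)\in[0,1]^I$, and its *continuation* is $w$.

For $\mathbf w=(w^1,\dots,w^L)\in([0,1]^I)^L$, let $\Gamma(\mathbf w)$ be the game in which each profile in $N^\ell$ is made absorbing, with probability 1 and payoff $w^\ell$. Its stationary payoffs are ratios of multilinear functions with positive denominators. They are therefore continuous, and quasi-concave in each player's mixed action. So the game restricted to stationary strategies has an equilibrium, and the equilibrium correspondence has a closed graph.

**Definition 4.2.** A *fast move at* $\mathbf w$ is such an equilibrium $y$ with $P(y)>0$. Its *value* is its payoff $v$ in $\Gamma(\mathbf w)$, and its *continuations* are $w^1,\dots,w^L$.

Any such equilibrium $y$ is also a Nash equilibrium, with payoff $v$, of the one-shot game that pays $w^\ell$ on $N^\ell$ and $P(a)u(a)+(1-P(a))v$ at absorbing profiles $a$.

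If $L=0$, this gives a stationary equilibrium of $\Gamma$. Otherwise fix a profile $c^\ell\in N^\ell$ for each $\ell$. Let $r_i^\ell$ be the maximum of $u_i(a_i,c^\ell_{-i})$ over player $i$'s absorbing deviations from $c^\ell$, with $\max\emptyset=-\infty$. If no player has an absorbing deviation from $c^\ell$, then repeating $c^\ell$ is an equilibrium with memory 1. We may thus assume that for each $\ell$ some $r^\ell_i$ is nonnegative.

**Lemma 4.3.**

*(a) Let $w\in[0,1]^I$ satisfy $w_j\ge r_j^\ell-\delta/2$ for all $j$, and $w_i\le r_i^\ell$. Then there is a slow move at $w$ whose profile $y$ depends only on $(\ell,i)$, and whose value gives player $i$ at most $r_i^\ell$. In a spotted game its charges vanish.*

*(b) Suppose that $X^\ell$ contains a threat at $w^\circ\in[0,1]^I$, but $c^\ell$ is not one. Then a single pair $(x,y)$ is part of a slow move at every $w\in[0,1]^I$ sufficiently close to $w^\circ$.*

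**Proof.** (a) Take $x=c^\ell$. Obtain $y$ from $x$ by letting player $i$ use, with a small probability $\beta$, an absorbing deviation that attains $r_i^\ell$. The value gives him a convex combination of $w_i$ and $r^\ell_i$.

Let $\chi_j(a_j)$ be the positive part of the right-hand side of (10). For $j=i$ it vanishes, since $G_i(a_i,x_{-i};w+\delta)\le0\le G_i(y;w)$. For $j\ne i$ it vanishes at $a_j=c_j^\ell$. Hence (11) holds.

For the other actions of $j\neq i$, the right-hand side of (10) is at most $2\beta$. If $(a_j,c^\ell_{-j})$ is absorbing, it is at most $2\beta-(1-\beta)p_0\delta/2$. In a spotted game all these deviations are absorbing. A sufficiently small $\beta$ thus meets all the requirements.

(b) The threats at $w^\circ$ form a nonempty, closed, proper subset of the connected set $X^\ell$. So some threat $x$ is a limit of non-threats in $X^\ell$. Choose a non-threat $x'\in X^\ell$ so close to $x$ that $G_j(a_j,x'_{-j};w^\circ)<d/n$ for all $j$ and $a_j$. Choose $i$ and $a_i$ for which this quantity is positive. Obtain $y$ from $x'$ by letting $i$ play $a_i$ with probability $\beta>0$. Then $0<P(y)\le\beta$.

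Put $\Delta_j(a_j)=G_j(a_j,y_{-j};w)-G_j(y;w)$. Let $\chi_j=\Delta_j$ on the support of $y_j$, and $\chi_j=[\Delta_j]^+$ off it. Then (10) and (11) hold.

As $\beta\to0$ and $w\to w^\circ$, $\Delta_j(a_j)$ tends to $G_j(a_j,x'_{-j};w^\circ)$. This limit is below $d/n$, and it is nonnegative on the support of $y_j$. So $|\chi_j|\le d/n$ for a small fixed $\beta\le\delta/2$ and all $w$ near $w^\circ$. Finally, $x$ is a threat at $w+\delta$ whenever $\|w-w^\circ\|_\infty\le\delta$. ∎

### 4.2 A Finite System of Moves

**Lemma 4.4.** *There is a nonempty set $\mathcal M$ of at most $(n+1)Ln^L$ moves such that every continuation of a move in $\mathcal M$ is a convex combination of values of moves in $\mathcal M$. In a spotted game, $\mathcal M$ can be chosen so that all charges vanish.*

**Proof.** For $k\in I^L$, let $W_k$ be the compact convex set of all $\mathbf w\in([0,1]^I)^L$ with $w^\ell_{k_\ell}\le r^\ell_{k_\ell}$ for every $\ell$. Discard the empty sets, and let $W\ne\emptyset$ be the union of the others.

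**Step 1: Successors.** We assign to each $\mathbf w\in W$ at least one *successor* in $W$, in such a way that the resulting relation is compact.

Whenever Lemma 4.3(a) applies to $w^\ell$ for some $(\ell,i)$, replacing $w^\ell$ by the value of that move gives a successor.

All remaining points of $W$ lie in the compact set
$$W'=\{\mathbf w\in W:\text{ for every }\ell\text{ there is }j\text{ with }w^\ell_j\le r^\ell_j-\delta/2\}.$$
On $W'$, no $c^\ell$ is a threat at $w^\ell$. Also, a change of at most $\delta/2$ in each coordinate, within $[0,1]$, leads to a point of $W$.

Consider the compact subset of $W'$ on which some $X^\ell$ contains a threat at $w^\ell$. It is empty in a spotted game. If it is nonempty, cover it by finitely many relatively open subsets of $W'$, on the closure of each of which Lemma 4.3(b) applies with fixed $(\ell,x,y)$. On these closures, replacing $w^\ell$ by the value of the move gives a successor.

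The part of $W'$ outside these open sets is compact. There, every stationary equilibrium $y$ of $\Gamma(\mathbf w)$ is a fast move. Indeed, if $y\in X^\ell$, its payoff is $w^\ell$, and the equilibrium conditions say that $y$ is a threat at $w^\ell$. For every such fast move, with value $v$, let
$$\big((1-\delta/2)w^\ell+(\delta/2)v\big)_{\ell=1}^L$$
be a successor.

**Step 2: A fixed point.** Let $\Omega$ be the compact convex set of families $(m_k,z_k)_k$ in which $m$ is a probability vector and $z_k\in m_kW_k$. For $\mathbf w\in W$, let $\Psi(\mathbf w)$ be the convex hull of the elements of $\Omega$ for which, for some $k$, $m_k=1$ and $z_k$ is a successor of $\mathbf w$. The correspondence
$$(m,z)\mapsto\sum_{l:\,m_l>0}m_l\,\Psi(z_l/m_l)$$
from $\Omega$ to itself has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

At this fixed point put $\mathbf w^k=z_k/m_k$ whenever $m_k>0$. Each $\mathbf w^k$ is a finite convex combination of successors of the points $\mathbf w^l$. Fix these representations.

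**Step 3: Selecting the moves.** Draw an arrow $k\to l$ if a successor of $\mathbf w^l$ has positive weight in the representation of $\mathbf w^k$. Restrict attention to a strongly connected class that no arrow leaves. If a fast move occurs in its representations, keep all indices $\ell$. Otherwise keep a single $\ell$ to which one of the slow moves is applied.

For a kept $\ell$, the representations express each vector $w^{k,\ell}$ as a convex combination of vectors $w^{l,\ell}$ and of values of moves. The continuations of these moves are all kept vectors. By strong connectivity, from every $k$ repeated substitution reaches an equation that gives positive weight to a value. So the total weight left on the vectors $w^{l,\ell}$ tends to zero, and $w^{k,\ell}$ is a convex combination of values alone.

By Carathéodory's theorem, $n+1$ moves suffice for each of the at most $Ln^L$ kept vectors. ∎

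### 4.3 Uniform Sunspot $\varepsilon$-Equilibrium

**Proof of Theorem 2.8.** For each continuation $w$ of a move in $\mathcal M$, fix a lottery over $\mathcal M$ whose expected value is $w$.

**Step 1: The strategy profile.** The players keep a current move and an account $\alpha\in\{0,d,\dots,2\delta\}$. They start with $\alpha=\delta$ and an arbitrary move, whose value we denote by $v^0$. They play the profile $y$ of the current move. If the realized profile is $a$ and the game continues, they use the next signal as follows.

- *Fast move.* If $a\in N^\ell$, they draw a new move from the lottery for $w^\ell$. If $a$ is absorbing, they keep the current move.
- *Slow move at $w$.* Put $\chi=\sum_j\chi_j(a_j)\in[-d,d]$. With probability $|\chi|/d$, the account changes by $-d\,\mathrm{sign}(\chi)$. If it is now $0$ or $2\delta$, the play *freezes*: the threat $x$ is played forever. Otherwise they draw a new move from the lottery for $w$.

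The continuation profile is determined by the move, the account, and the action profile of the last stage. The memory is thus at most $1+|A|(2H+1)|\mathcal M|$. In a spotted game the account never changes, and the memory is at most $1+|A||\mathcal M|$.

**Step 2: Deviations.** Let $V_j$ be the $j$-th coordinate of the value of the current move, plus $\delta+\alpha$. After a freeze in a slow move at $w$, let $V_j=w_j+\delta+\alpha$. Upon absorption, replace $V_j$ by the absorbing payoff. We claim that $V_j$ is a supermartingale under every deviation of player $j$.

In a fast move this follows from the one-shot equilibrium property and $\delta+\alpha\ge0$. After a freeze it holds because $x$ is a threat at $w+\delta$.

In a slow move, imagine that the new account $\alpha'\ge0$ is drawn even when the game is absorbed. By (11), its mean given $a_j$ is $\alpha-\chi_j(a_j)$. So the expected next value of $V_j$ is at most
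$$w_j+\delta+G_j(a_j,y_{-j};w+\delta)+\alpha-\chi_j(a_j),$$
which is at most $V_j$ by (10).

Since $V_j\ge0$, no deviation yields more than $v^0_j+2\delta$.

**Step 3: Freezing is unlikely.** Suppose that nobody deviates. Put $\vartheta=1/(2\sqrt{nd})$, so that $\vartheta d\le1/2$, and let $D=\cosh(\vartheta(\alpha-\delta))$.

By (11), in a slow move the account goes up and down with equal probabilities, whose sum is at most $2nP(y)/d$. The next value $D'$ therefore satisfies $D'\ge D/2$ and
$$\mathbb E[D']\le D\big(1+2nP(y)\vartheta^2d\big)=D\big(1+P(y)/2\big).$$
Hence $\mathbb E[(1-P(a))D']\le D$. So $D$, replaced by $0$ upon absorption, is a supermartingale. The probability of a freeze is at most $2e^{-\vartheta\delta}\le\delta$.

**Step 4: Conclusion.** Without deviations, the value of the current move, replaced by the payoff upon absorption and by the continuation $w$ upon a freeze, is a martingale. Since $\mathcal M$ is finite and $P(y)>0$ for each move, absorption or a freeze occurs almost surely. Each player $j$ thus receives at least $v_j^0-\delta$.

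The profile is an undiscounted $3\delta$-equilibrium. By Observation 2.4, it is a uniform sunspot $\varepsilon$-equilibrium. ∎

## 5 Discussion

The existence theorem of Munk and Solan can be strengthened to bounded memory for spotted games. For L-shaped games it cannot be strengthened to memory $o(\log^2(1/\varepsilon))$. If the bound is to be uniform in the payoffs, it cannot be strengthened even to $o(1/\varepsilon)$. These lower bounds also apply to equilibria that use no signals.

The action *hedge* serves only to make $\Gamma_\eta$ L-shaped. If it is deleted, Section 3 applies with $o=0$, and the resulting general quitting game has exactly two non-absorbing profiles. Thus a single adjacent pair of non-absorbing profiles, the smallest possible departure from a spotted game, can already make the memory unbounded.

Several questions remain open.

- The two bounds in Corollary 2.9 differ by a factor of order $\log^2(1/\varepsilon)$.
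- The lower bound of order $1/\varepsilon$ uses payoffs that depend on $\varepsilon$. We do not know whether some fixed positive recursive absorbing game needs memory of larger order than $\log^2(1/\varepsilon)$.
- Our example has five players, while two-player games have stationary $\varepsilon$-equilibria. We have not treated three or four players.
- Theorem 2.7(b) counts every state on which the continuation depends. It does not cover automata that have a free clock or privately randomized memory.
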